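# When is the maximum over orthogonal directions asymptotically Gumbel? Exact conditions for a test of unidimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and He (2009) test whether the mean of an $n\times m$ data matrix has rank one by maximizing the second singular component over $n-1$ orthogonal directions. They obtain a Gumbel limit under normality and suggest that it holds much more widely. We determine how far it extends when $m$ is fixed, fourth moments exist and the second row effects are i.i.d. and nondegenerate. We give two conditions, linking the law of the data to the largest entry of the directions, that ensure the limit. When the first row effects have a common mean, the conditions are also necessary for every law with a finite nonzero cumulant of order at least three. In that setting, validity of the limit for all directions admitted by the original theorem characterizes normality. Fourth moments alone suffice exactly when the squared entries of the unit directions are $O(n^{-1/2}\log n)$. We also find the limiting worst-case type I error in a light-tailed and a heavy-tailed critical regime.

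## 1. Introduction.

The intensities recorded for one probe set in a microarray experiment form a matrix, with a row for each of $n$ arrays and a column for each of $m$ probes. One expression index per array is enough when the mean of this matrix has rank one, as in the model of Li and Wong (2001). Feng and He (2009) check this hypothesis by projecting the estimated second row effect on prespecified directions. When the experiment suggests no particular direction, they use the largest of the projections on $n-1$ orthonormal vectors $u_1,\dots,u_{n-1}$.

Their Theorem 3.3 gives a Gumbel null limit for this maximum. It requires the entries $u_{ji}$ to tend to zero, and the second row effects and the errors to be normal. They regard normality as unnecessary and, on the evidence of simulations, expect a far more general result. This paper determines how general such a result can be.

Suppose that $|u_{ji}|\le d^{-1/2}$, so that each direction is spread over at least $d$ arrays. The original theorem asks only that $d\to\infty$. The growth actually required depends on the law of $Z$, the standardized projection of a row on the second probe vector. Under the assumptions of Section 2, with a common mean for the first row effects, our results include the following.

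| Law of $Z$ | The Gumbel limit holds for all such directions if and only if |
|---|---|
| An exponential moment, first nonzero higher cumulant of order $r$ | $d/(\log n)^{r/(r-2)}\to\infty$ |
| $P(\lvert Z\rvert>x)\sim Cx^{-\nu}$, $\nu>4$ | $d\,n^{-2/\nu}\log n\to\infty$ |
| Every law with a finite $q$th moment, $q\ge4$ | $\liminf d\,n^{-2/q}\log n>0$ |

For the Fourier basis, whose entries are all $O(n^{-1/2})$, Gumbel limits without normality are due to Davis and Mikosch (1999) and Lin and Liu (2009). For general directions one can use Gaussian approximation in high dimensions. Theorem 2(i) of Chernozhukov, Chetverikov, Kato and Koike (2026a) yields the sufficient condition $d\gg n^{2/q}(\log n)^{3-2/q}$. The same authors (2026b) sharpen such bounds when correlations stay away from $\pm1$. For bounded $Z$, their results give the sufficiency in the first line of the table when $r=3$ or $4$. These bounds work through the envelopes $\max_j|u_{ji}Z_i|$ of the summands. At the threshold in the last line of the table, however, the sum of the $q$th moments of the envelopes can diverge.

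The closest lower bounds concern sums with independent coordinates [Das and Lahiri (2021); Kock and Preinerstorfer (2023); Chernozhukov et al. (2026b)]. They need $nd$ independent variables to form $n$ sums of $d$ terms, whereas our sums share $n$ variables. This changes the answer. With $q$ moments, Kock and Preinerstorfer find a transition at about $d^{q/2-1}$ sums, and here it occurs at about $d^{q/2}$.

For a single sum, the separate roles of cumulants and of one large summand are classical [Ibragimov and Linnik (1971); Nagaev (1979)]. Our proofs use both ideas. What we add is an exact criterion for an individual law that accounts for the clusters of exceedances caused by one observation, together with orthogonal systems that attain the worst case.

Section 2 gives the model. Section 3 states the results and constructs the unfavorable directions. Section 4 applies them to the simulation models of Feng and He, and Section 5 concludes. Proofs are in the Appendix.

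## 2. Model and test statistic.

### 2.1. The null model.

The rows of the data matrix $\mathbf Y$ are
$$y_i=\theta_{1i}\phi_1+\theta_{2i}\phi_2+\varepsilon_i,\qquad i=1,\dots,n.$$
We assume throughout:

- **(M1)** $m$ is fixed, and $\phi_1,\phi_2\in\mathbb R^m$ are orthonormal.
- **(M2)** The $\theta_{1i}$ are independent, with means $\mu_{1i}$, variance $\sigma_1^2$ and bounded fourth central moments. The $\theta_{2i}$ are i.i.d. from a fixed law with mean zero, variance $\sigma_2^2>0$ and finite fourth moment.
- **(M3)** The $\varepsilon_i$ are i.i.d. from a fixed law with mean zero, covariance $\sigma^2I_m$, $\sigma>0$, and finite fourth moments. The three families of variables are independent.
- **(M4)** The vector $\mu_1=(\mu_{1i})$ satisfies $n^{-1}\|\mu_1\|^2\to\mu^2<\infty$, and $\mu^2+\sigma_1^2>\sigma_2^2$.

This is the null model of Feng and He with two additions. The $\theta_{2i}$ share a law, and $\sigma_2>0$ so that $\phi_2$ is identified. We say that $\mu_1$ is *constant* if its entries are equal, as in their simulations.

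### 2.2. The statistic and its linearization.

Let $\hat\phi_2$ be the second right singular vector of $\mathbf Y$, with $\hat\phi_2^T\phi_2\ge0$. Put $\hat\theta_2=\mathbf Y\hat\phi_2$, and let $\hat\sigma^2$ be the empirical variance of its entries.

A *direction matrix* is an $(n-1)\times n$ matrix $U$ whose rows $u_j$ are orthonormal and orthogonal to $\mu_1$. The vectors of Feng and He are $\sqrt n\,u_j$. Let $\mathcal A_n(d)$ be the set of direction matrices with all $|u_{ji}|\le d^{-1/2}$. We take $1\le d\le n/2$.

The test statistic is $T_n=\max_j u_j^T\hat\theta_2/\hat\sigma$. Define
$$Z_i=\frac{\theta_{2i}+\phi_2^T\varepsilon_i}{(\sigma_2^2+\sigma^2)^{1/2}},\qquad S_j=\sum_i u_{ji}Z_i,\qquad S^*=\max_jS_j .$$
The $Z_i$ are i.i.d. copies of a variable $Z$ with mean zero and variance one.

**Lemma 2.1.** *Uniformly over direction matrices, $T_n-S^*=O_p(n^{-1/4})$.*

Write $\bar\Phi=1-\Phi$ for the standard normal tail. Call $(v_n)$ a *$\tau$-threshold* if $n\bar\Phi(v_n)\to\tau\in(0,\infty)$. The Gumbel limit of Feng and He is equivalent to
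$$P(T_n\le v_n)\to e^{-\tau}\quad\text{for every }\tau\text{ and every }\tau\text{-threshold.}\tag{1}$$

**Definition 2.1.** A sequence $(d_n)$ is *adequate* if (1) holds uniformly over $U\in\mathcal A_n(d_n)$.

Increasing $d_n$ preserves adequacy.

## 3. Null distribution of the maximum.

### 3.1. A necessary and sufficient condition.

Define $t=t_n$ by $n\bar\Phi(t)=1$, so that $t\sim\sqrt{2\log n}$. Let
$$\Lambda_n(d)=n\,E\Big[\min\Big\{1,\ d\,\bar\Phi\big(t-|Z|/\sqrt d\big)\Big\};\ |Z|>\sqrt d/t\Big].$$
An observation of size $|Z|$ can shift $d$ projections by $|Z|/\sqrt d$ each. The second entry of the minimum is the expected number of them that then exceed $t$. The cap at one counts a cluster of exceedances only once.

If $Z$ has a finite nonzero cumulant of order at least three, let $r$ be the least such order and $\kappa_r$ that cumulant. Every non-normal law with all moments finite has one, because the normal law is determined by its moments. We call the remaining non-normal laws *exceptional*, and put $r=3$ for them.

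**Theorem 3.1.** *Assume (M1)–(M4), and let $Z$ be non-normal. The sequence $(d_n)$ is adequate if*
$$\textup{(C)}\quad \frac{d_n}{(\log n)^{r/(r-2)}}\to\infty\qquad\text{and}\qquad\textup{(T)}\quad\Lambda_n(d_n)\to0 .$$
*Conversely, if $\mu_1$ is constant, adequacy implies (C) and (T). For exceptional laws, the converse is asserted when $d_n/(\log n)^3$ is bounded or tends to infinity.*

### 3.2. Normality and moment conditions.

The first consequence is that the original theorem cannot be extended to any non-normal $Z$ without restricting the directions.

**Corollary 3.1.** *Assume (M1)–(M4) with $\mu_1$ constant. Then (1) holds for every sequence of direction matrices with $\max_{j,i}|u_{ji}|\to0$ if and only if $\theta_{21}$ and $\phi_2^T\varepsilon_1$ are both normal.*

The second gives the exact restriction needed when normality is replaced by moments.

**Corollary 3.2.** *Let $q\ge4$. If $\liminf d_nn^{-2/q}\log n>0$, then $(d_n)$ is adequate in every model satisfying (M1)–(M4) and $E|Z|^q<\infty$. Otherwise there are such a model and matrices $U_n\in\mathcal A_n(d_n)$ for which $\limsup P(T_n>v_n)=1$ for every $\tau$-threshold.*

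### 3.3. Worst-case type I error.

The level $\alpha$ test of Feng and He rejects when $1-\Phi(T_n)^{n-1}<\alpha$. Let $\alpha_n(d)$ be the supremum of its null rejection probability over $\mathcal A_n(d)$.

**Theorem 3.2.** *Assume (M1)–(M4) with $\mu_1$ constant, and let $0<\alpha<1$.*

*(i) Let $Z$ be non-normal with $Ee^{c|Z|}<\infty$ for some $c>0$, and suppose that $r$ is odd or $\kappa_r>0$. If $(2\log n)^{r/2}d_n^{1-r/2}\to\gamma\in[0,\infty]$, then*
$$\alpha_n(d_n)\to1-(1-\alpha)^{\exp(|\kappa_r|\gamma/r!)}.$$

*(ii) Let $P(|Z|>x)$ be regularly varying with index $-\nu$, where $\nu>4$. If*
$$nP\Big(|Z|>\big(1-\sqrt{2/\nu}\big)\sqrt{2d_n\log n}\Big)\to\lambda\in[0,\infty],$$
*then $\alpha_n(d_n)\to1-(1-\alpha)e^{-\lambda}$.*

*(iii) If $Ee^{sZ}>e^{s^2/2}$ for some real $s$, with the left side possibly infinite, then $\alpha_n(c\log n)\to1$ for some $c>0$.*

Part (iii) covers every law with nonzero skewness, with positive excess kurtosis, or without an exponential moment. For these laws the type I error can tend to one along directions that the original theorem admits.

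### 3.4. Unfavorable directions.

The lower bounds use two block constructions based on classical factorial contrasts. Let $\mu_1$ be constant and $d\le N\le n/3$. Suppose that we have an orthonormal basis of the vectors in $\mathbb R^N$ that sum to zero, with entries at most $d^{-1/2}$ in absolute value.

Split the arrays into $\lfloor n/N\rfloor-2$ *full blocks* of size $N$ and a last block of size $N'\in[2N,3N)$. Use the given basis on each full block. On the last block use the cosine basis $\sqrt{2/N'}\cos\{\pi j(i-1/2)/N'\}$, $1\le j<N'$. Add any orthonormal basis of the vectors that are constant on blocks and sum to zero. Rows of the last two kinds have entries at most $N^{-1/2}$ in absolute value, so the result belongs to $\mathcal A_n(d)$.

**The Hadamard design.** Let $20\le d\le\sqrt n$, and let $D$ be the power of two with $D\le d<2D$. Put $N=2D$, $a=\sqrt{D/d}$ and $a'=\sqrt{1-a^2}<a$. For each nonconstant row $g$ of the Sylvester–Hadamard matrix of order $D$, take the two rows
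$$D^{-1/2}(ag,\ a'g),\qquad D^{-1/2}(-a'g,\ ag),$$
and add the row $N^{-1/2}(1_D,-1_D)$. In a full block, all but two columns have at least $D/2-1\ge d/5$ entries equal to $d^{-1/2}$, and at least that many equal to $-d^{-1/2}$. We call these columns *balanced*.

**The line design.** Let $p$ be prime, and identify a block of size $N=p^2$ with $\mathbb F_p^2$. With $e_0,\dots,e_{p-1}$ the standard basis of $\mathbb R^p$, let
$$f_k=e_k-\frac{1_p-\sqrt p\,e_0}{p-\sqrt p},\qquad k=1,\dots,p-1 .$$
These are the images of $e_1,\dots,e_{p-1}$ under the reflection that exchanges $e_0$ and $p^{-1/2}1_p$. Hence they are orthonormal and each sums to zero.

Take the rows $x\mapsto p^{-1/2}f_k(\ell(x))$, where $\ell$ ranges over $p+1$ pairwise nonproportional linear forms. Any two of these forms define a bijection of $\mathbb F_p^2$, so the $p^2-1$ rows are orthonormal. The design belongs to $\mathcal A_n(p)$. As $p\to\infty$, each of these rows equals $(1-o(1))p^{-1/2}$ on a line and has squared norm $o(1)$ elsewhere. In particular,
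$$\sum_iu_{ji}^r=(1+o(1))\,p^{1-r/2}.\tag{2}$$

## 4. Examples.

In the simulations of Feng and He, $m=12$, the entries of $\phi_2$ alternate between $\pm12^{-1/2}$, and $\theta_{2i}$ is normal with $\sigma_2^2=2\sigma^2$. We take the error entries to be independent.

### 4.1. Centered chi-square errors.

The odd cumulants cancel in $\phi_2^T\varepsilon_i$, so $r=4$ and $\kappa_4=1/9$. A sequence is adequate exactly when $d_n/(\log n)^2\to\infty$. If $d_n\sim c(\log n)^2$, the worst-case type I error tends to $1-(1-\alpha)^{\exp\{1/(54c)\}}$.

### 4.2. Student errors with five degrees of freedom.

Here $P(|Z|>x)\sim Cx^{-5}$. A sequence is adequate exactly when $d_nn^{-2/5}\log n\to\infty$. If this quantity tends to zero, the worst-case type I error tends to one.

The Kronecker product directions that Feng and He describe have entries $\pm n^{-1/2}$. Corollary 3.2 establishes the Gumbel limit for those directions under both error laws.

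## 5. Conclusions.

The maximum test keeps its null limit for non-normal data only if the directions are sufficiently spread out. Theorem 3.1 gives the required spread. With fourth moments alone, the condition $\max u_{ji}^2=O(n^{-1/2}\log n)$ is sufficient and cannot be weakened.

The results are asymptotic, keep $m$ fixed and require $\sigma_2>0$. The lower bounds use a constant $\mu_1$, which is enough to limit any theorem for the general model. For non-normal laws with $Ee^{sZ}\le e^{s^2/2}$ for all $s$, we have shown that the Gumbel limit can fail when $d_n$ grows slowly, but we have not determined the worst-case type I error.

## Appendix: Proofs of main results.

### A.1. Proof of Lemma 2.1.

The entries of $y_iy_i^T$ have variance $O(1+\mu_{1i}^2)$. Hence $n^{-1}\mathbf Y^T\mathbf Y$ is within $O_p(n^{-1/2})$ of its mean,
$$(n^{-1}\|\mu_1\|^2+\sigma_1^2)\phi_1\phi_1^T+\sigma_2^2\phi_2\phi_2^T+\sigma^2I_m .$$
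The second eigenvalue $s_0^2=\sigma_2^2+\sigma^2$ of this matrix is separated from the others. Therefore $\hat\phi_2-\phi_2$ and $n^{-1}\|\hat\theta_2\|^2-s_0^2$ are $O_p(n^{-1/2})$. So is the average entry of $\hat\theta_2$, which equals $s_0\bar Z+\bar y^T(\hat\phi_2-\phi_2)$. It follows that
$$\hat\phi_2/\hat\sigma-\phi_2/s_0=O_p(n^{-1/2}).$$

Since $u_j\perp\mu_1$, we have $\mathbf Y^Tu_j=\sum_iu_{ji}(y_i-Ey_i)$, whose fourth moment is bounded uniformly over unit vectors $u_j$. Thus $\max_j\|\mathbf Y^Tu_j\|=O_p(n^{1/4})$. The lemma follows because $S_j=u_j^T\mathbf Y\phi_2/s_0$. ∎

A $\tau$-threshold equals $t+O(1/t)$, and remains a $\tau$-threshold after a shift by $o(1/t)$. We may therefore work with $S^*$ in place of $T_n$. All statements below also hold along subsequences.

### A.2. Preliminaries.

Write $d=d_n$, $b=\sqrt d/t$, and $h(s)=n\bar\Phi(t-s)$ for $s\ge0$. Then $h(0)=1$ and $(\log h)'(s)=\psi(t-s)$, where $\psi$ is the normal hazard rate. The function $\psi$ is increasing, with $\max(x,3/4)\le\psi(x)\le x+1$ for $x\ge0$. Hence $h$ is increasing and, for large $n$,
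$$h(s)\le e^{2ts},\qquad h(s+s')\le h(s)h(s'),\tag{3}$$
$$h(s)/s^2\le16\,h(s')/s'^2\qquad(1/t\le s\le s'\le t).\tag{4}$$
For (4), note that $\psi(t-s)\ge2/s$ on $[4/t,t]$, and that $s^2$ varies by a factor of 16 on $[1/t,4/t]$.

We have $\Lambda_n(d)=E[\min\{n,d\,h(|Z|/\sqrt d)\};|Z|>b]$. Split this expectation at $|Z|=\epsilon t\sqrt d$. By (3), $t^2\le2\log n$ and Markov's inequality,
$$\Lambda_n(d)\le nP(|Z|>\epsilon t\sqrt d)+n^{4\epsilon}t^4EZ^4/d\qquad(\epsilon>0).\tag{5}$$

The next three subsections use the following condition. In it, $r\ge3$ is any fixed integer and the law of $Z$ may depend on $n$.

**(S)** $EZ=0$, $EZ^2=1$, the variables $|Z|^r$ are uniformly integrable, the cumulants of orders $3,\dots,r-1$ vanish, and $\gamma_n:=t^rd^{1-r/2}=d/b^r$ is bounded.

The $r$th cumulant, denoted by $\kappa$, may be zero. Condition (S) implies $b\to\infty$.

### A.3. Joint moderate deviations.

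We combine exponential tilting with band-limited smoothing, a standard device in local limit theory [cf. Stone (1965)]. We use one result of Graham and Vaaler (1981). The function $f(x)=e^{-x}1\{x>0\}$ lies between continuous integrable functions $f_-\le f\le f_+$ that have compactly supported Fourier transforms and make $\int(f_+-f_-)$ arbitrarily small.

**Lemma A.1.** *Assume (S) and fix $k$. Let $u_1,\dots,u_k$ be orthonormal, with $\max_l|u_{li}|\le w_i\le d^{-1/2}$ and $\sum_iw_i^2\le C_0$. Put $G=\{tw_i|Z_i|\le1\text{ for all }i\}$. Uniformly in these vectors and weights and in $0\le v\le2t$,*
$$P(G,\ S_1>v,\dots,S_k>v)=(1+o(1))\,\bar\Phi(v)^k\exp\Big\{\frac{\kappa v^r}{r!}\sum_i\Big(\sum_lu_{li}\Big)^r\Big\}.$$
*The exponent is $O(\gamma_n)$.*

*Proof.* Discard the indices with $w_i=0$, and put $\epsilon_i=tw_i$. Then $\epsilon_i\le1/b\to0$ and $\sum_i\epsilon_i^r\le C_0\gamma_n$, which gives the last assertion. By uniform integrability, as $\epsilon\to0$,
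$$E[|Z|^a;|Z|>1/\epsilon]=o(\epsilon^{r-a})\quad(0\le a\le r),\qquad E[|Z|^{r+1};|Z|\le1/\epsilon]=o(1/\epsilon).$$
For fixed $C$ and complex $|\zeta|\le C\epsilon$, Taylor's formula therefore gives
$$\log E[e^{\zeta Z};|Z|\le1/\epsilon]=\zeta^2/2+\kappa\zeta^r/r!+o(\epsilon^r).$$
Let $S=(S_1,\dots,S_k)^T$. Summing over $i$ and using orthonormality, we get
$$E[e^{z^TS};G]=e^{z^Tz/2+R(z)},\qquad R(z)=\frac{\kappa}{r!}\sum_i\Big(\sum_lz_lu_{li}\Big)^r+o(1).$$
This holds uniformly on each complex polydisc $\max_l|z_l|\le Ct$, where $R$ is analytic and bounded. Cauchy's estimate on a larger polydisc gives $\nabla R=O(1/t)$.

Let $Q$ be the probability measure with density proportional to $1_Ge^{v1^TS}$, and put $V=S-v1$. Then
$$E_Qe^{\mathrm i\xi^TV}=\exp\{-\|\xi\|^2/2+R(v1+\mathrm i\xi)-R(v1)\}.\tag{6}$$
This tends to $e^{-\|\xi\|^2/2}$ for fixed $\xi$, and is $O(e^{-\|\xi\|^2/2})$ on $\|\xi\|\le Ct$ for each fixed $C$. The probability in the lemma equals
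$$e^{-kv^2/2+R(v1)}\,E_Q[e^{-v1^TV};V>0].$$
For a standard normal $V$ the last expectation is $e^{kv^2/2}\bar\Phi(v)^k$. It remains to show that the two expectations are asymptotically equal along every sequence of values $v$.

If $v$ has a finite limit, this follows from weak convergence. Let $v\to\infty$. For continuous integrable $g$ with compactly supported transform $\hat g$, Fourier inversion, (6) and dominated convergence give
$$v^kE_Qg(vV)=(2\pi)^{-k}\int\hat g(\xi/v)\,E_Qe^{\mathrm i\xi^TV}d\xi\ \to\ (2\pi)^{-k/2}\int g .$$
The function $\prod_lf(x_l)$ lies between
$$\prod_lf_+(x_l)-\sum_l(f_+-f_-)(x_l)\prod_{l'\ne l}f_+(x_{l'})\qquad\text{and}\qquad\prod_lf_+(x_l).$$
Both are admissible choices of $g$, with integrals arbitrarily close to one. Hence $v^kE_Q[e^{-v1^TV};V>0]\to(2\pi)^{-k/2}$, as in the normal case. ∎

### A.4. Poisson approximation.

**Lemma A.2.** *Assume (S) and $\Lambda_n(d)\to0$. For a $\tau$-threshold, uniformly over $\mathcal A_n(d)$,*
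$$P(S^*\le v_n)=e^{-\tau\rho_n}+o(1),\qquad \rho_n=\frac1{n-1}\sum_j\exp\Big\{\frac{\kappa t^r}{r!}\sum_iu_{ji}^r\Big\}.$$

*Proof.* Let $G_j=\{t|u_{ji}Z_i|\le1\text{ for all }i\}$ and $W=\sum_j1\{G_j,\ S_j>v_n\}$.

*Step 1: exceedances outside $G_j$ are negligible.* Let $x^*$ solve $d\bar\Phi(t-x^*/\sqrt d)=1$, and put $y=\max(b,x^*)\le t\sqrt d$. Then
$$\Lambda_n(d)=nP(|Z|>y)+\eta_n,\qquad\eta_n=d\,E[h(|Z|/\sqrt d);\ b<|Z|\le y].$$
So $\eta_n\to0$, and the event $F=\{\max_i|Z_i|\le y\}$ has probability tending to one.

Fix $j$. Lemma A.1 gives $P(G_j,S_j>x)\le C\bar\Phi(x)$ for all $x\le2t$, the case $x<0$ being trivial. Next, $E|Z|\ge1/E|Z|^3$, and $E|Z|/2=EZ^{\pm}\le P(\pm Z>0)^{1/2}$. Thus both $P(0\le Z\le b)$ and $P(-b\le Z\le0)$ are eventually at least some $c_0>0$.

For an index set $B$, intersect the event below with the independent event that $u_{ji}Z_i\ge0$ and $|Z_i|\le b$ for all $i\in B$. The intersection lies in $\{G_j,S_j>x\}$, so
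$$P\Big(\sum_{i\notin B}u_{ji}Z_i>x,\ \ t|u_{ji}Z_i|\le1\text{ for all }i\notin B\Big)\le Cc_0^{-|B|}\bar\Phi(x).$$
Decompose $G_j^c$ according to $B=\{i:t|u_{ji}Z_i|>1\}$, and condition on $(Z_i)_{i\in B}$. Apply the last bound with $x=v_n-\sum_{i\in B}|u_{ji}Z_i|$. By (3), $\bar\Phi(x)\le Cn^{-1}\prod_{i\in B}h(|u_{ji}Z_i|)$. Hence
$$P(F,\ G_j^c,\ S_j>v_n)\le\frac Cn\Big\{\prod_i(1+\beta_i/c_0)-1\Big\},$$
where $\beta_i=E[h(|u_{ji}Z|);\ t|u_{ji}Z|>1,\ |Z|\le y]$. Inequality (4) with $s'=|Z|/\sqrt d$ gives $\beta_i\le16u_{ji}^2\eta_n$. The sum of the displayed probabilities over $j$ is thus at most $C(e^{16\eta_n/c_0}-1)\to0$. Therefore $P(S^*\le v_n)=P(W=0)+o(1)$.

*Step 2: factorial moments.* For distinct $j_1,\dots,j_k$, apply Lemma A.1 with $w_i=\max_l|u_{j_li}|$. The probability that all these rows contribute to $W$ is
$$(1+o(1))(\tau/n)^k\exp\Big\{\frac{\kappa t^r}{r!}\sum_i\Big(\sum_lu_{j_li}\Big)^r\Big\}.$$
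Now let $j_1,\dots,j_k$ be independent and uniform. They are distinct with probability tending to one.

The columns of $U$ have norm at most one. So the mean of $|u_{ji}|$ over $j$ is at most $(n-1)^{-1/2}$, and that of any higher integer power is at most $(n-1)^{-1}$. A monomial of degree $r\ge3$ involving at least two of the indices therefore has mean absolute value at most $(n-1)^{-3/2}$.

The mixed terms thus contribute $O(t^rn^{-1/2})=o(1)$ to the exponent in mean absolute value. Since the exponents are bounded, the $k$th factorial moment of $W$ is $(\tau\rho_n)^k+o(1)$. The sequence $\rho_n$ is bounded. Along any subsequence where it converges, $W$ has the corresponding Poisson limit. ∎

### A.5. Lower bounds from the Hadamard design.

**Lemma A.3.** *Consider the Hadamard design with $20\le d\le\sqrt n$.*

*(a) For large $n$, $P(S^*\le2t)\le\exp\{-nP(|Z|>3t\sqrt d)/4\}$.*

*Now assume (S) and fix a $\tau$-threshold. There are constants $c,c',C>0$ for which the following hold.*

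*(b) Let $i$ be a balanced column. Let $A_i$ be the event that a row of its block exceeds $v_n$ and that $|Z_{i'}|\le b$ for all other $i'$ in the block. With $M(z)=cd\,\bar\Phi(t-|z|/\sqrt d)$, uniformly in $|z|>b$,*
$$P(A_i\mid Z_i=z)\ge(1-o(1))\,e^{-C\gamma_n}\frac{M(z)}{1+M(z)} .$$

*(c) $-\log P(S^*\le v_n)\ge(1-o(1))\,e^{-C\gamma_n}\{\tau+c'\Lambda_n(d)\}$.*

*Proof.* (a) Put $\pi_n=P(|Z|>3t\sqrt d)$, so that $N\pi_n\le2/(9t^2)$. If column $i$ is balanced and $|Z_i|>3t\sqrt d$, some row has $u_{ji}Z_i>3t$. The rest of that row is independent of $Z_i$ and is at least $-t$ with probability at least $1-t^{-2}$. By Bonferroni's inequality, a full block has a row above $2t$ with probability at least
$$(N-2)(1-t^{-2})\pi_n-N^2\pi_n^2/2\ge N\pi_n/2 .$$
There are at least $n/(2N)$ independent full blocks, which proves (a).

(b) Let $G$ be the event that all $|Z_{i'}|\le b$ in the block, including $i'=i$. Lemma A.1 applies with weights $d^{-1/2}$ on the block and zero elsewhere. Let $J$ be the set of rows of the block with $u_{ji}z=|z|/\sqrt d$, so that $|J|\ge d/5$. Put
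$$x=(v_n+1/t-|z|/\sqrt d)_+,\qquad X=\sum_{j\in J}1\{G,S_j>x\},\qquad M'=|J|\bar\Phi(x).$$
The cases $k=1,2$ of Lemma A.1 give
$$P(X>0)\ge\frac{(EX)^2}{EX^2}\ge(1-o(1))\,e^{-C\gamma_n}\frac{M'}{1+M'} .$$
On $G$, replacing $Z_i$ by $z$ raises each $S_j$, $j\in J$, by at least $|z|/\sqrt d-1/t$. Hence $P(A_i\mid Z_i=z)\ge P(X>0)$.

If $x=0$, then $M'\ge d/10\to\infty$ and (b) follows. If $x>0$, then $x$ is within $O(1/t)$ of $t-|z|/\sqrt d$, and the hazard rate between these points is $O(t)$. Thus $M'\ge M(z)$ for a small enough $c$.

(c) By Lemma A.1 and Bonferroni's inequality, the probability that $G$ occurs and a row of the block exceeds $v_n$ is at least $(1-o(1))e^{-C\gamma_n}N\tau/n$. Here we use $N\to\infty$ and $N=o(n)$.

The $N-2$ events $A_i\cap\{|Z_i|>b\}$ are disjoint from each other and from $G$. By (b) and $M/(1+M)\ge\min(1,M)/2$, each has probability at least $(1-o(1))e^{-C\gamma_n}c'\Lambda_n(d)/n$. Add these bounds and use the independence of the $(1+o(1))n/N$ full blocks. ∎

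### A.6. Proof of Theorem 3.1.

Condition (C) gives (S) with $\gamma_n\to0$. If (T) also holds, Lemma A.2 applies with $\rho_n\to1$ uniformly. This proves sufficiency. Now let $\mu_1$ be constant and $(d_n)$ adequate.

*Necessity of (C) for a law that is not exceptional.* Suppose that (C) fails. After increasing $d_n$ along a subsequence, we may take $d=C_1t^{2r/(r-2)}$ there. Then (S) holds and $\gamma_n$ is a positive constant. Adequacy implies $P(S^*\le2t)\to1$, so Lemma A.3(a) and (c) give
$$nP(|Z|>3t\sqrt d)\to0,\qquad\Lambda_n(d)=O(1).\tag{7}$$

Large observations could offset a negative cumulant at this value of $d$. We remove their effect by showing that $\Lambda_n(36d)\to0$. With $s=|Z|/\sqrt d$,
$$\Lambda_n(36d)=E[\min\{n,36d\,h(s/6)\};\ s>6/t].$$
Fix $K>6$ and consider three ranges.

- The range $s>3t$ contributes $o(1)$, by (7).
- The range $s\le K/t$ contributes at most $36e^{K/3}dP(|Z|>b)$, by (3). This tends to zero because $d=O(b^r)$ and $E|Z|^r<\infty$.
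- For $K/t<s\le3t$, we have $(\log h)'\ge t/4$ on $[s/6,s/4]$, so $h(s/6)\le e^{-K/48}h(s)$. Also $d\,h(s/6)\le nd\,\bar\Phi(t/2)=o(n)$. For large $n$, this range contributes at most $36e^{-K/48}\Lambda_n(d)$.

Letting $K\to\infty$ gives $\Lambda_n(36d)\to0$.

By the prime number theorem, there are primes $p\ge36d$ with $p\sim36d$. Apply Lemma A.2, with $36d$ in place of $d$, to the line design. All but $o(n)$ of its rows satisfy (2), so
$$\rho_n\to\exp\{\kappa_r(36C_1)^{1-r/2}/r!\}\ne1 .$$
This contradicts adequacy.

*Necessity of (C) for an exceptional law.* We need only exclude $d_n=O((\log n)^3)$. In that case $C_1(\log n)^3$ is adequate for some $C_1$, and Lemma A.3(a) gives $nP(|Z|>C_2(\log n)^2)\to0$. Then all moments of $Z$ are finite, which is impossible for an exceptional law.

*Necessity of (T).* We now know that $\gamma_n\to0$. Along a subsequence with $d_n>\sqrt n$, (T) follows from (5) with $\epsilon<1/8$, because $EZ^4<\infty$. Along a subsequence with $d_n\le\sqrt n$, Lemma A.3(c) and adequacy give $\tau\ge\tau+c'\limsup\Lambda_n(d_n)$. ∎

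### A.7. Proofs of the corollaries.

*Corollary 3.1.* If $Z$ is normal, the $S_j$ are independent standard normal variables and (1) holds. If it is not, $d_n=\log n$ violates (C) and is not adequate. By Cramér's decomposition theorem, $Z$ is normal exactly when both of its independent summands are. ∎

*Corollary 3.2.* Suppose that $d_n\ge cn^{2/q}/\log n$. Then $t\sqrt{d_n}\ge c'n^{1/q}$, and both terms of (5) tend to zero for $\epsilon<1/(2q)$. Lemma A.2 with $r=3$ gives adequacy.

Otherwise, replace $d_n$ by $\max(d_n,20)$. Along a subsequence, $x_n=3t\sqrt{d_n}=o(n^{1/q})$ and $d_n\le\sqrt n$. Choose a further subsequence with $\sum_kk(2x_{n_k})^q/n_k<1/2$. Let $\theta_{21}$ be symmetric, with mass $k/n_k$ on the pair $\pm2x_{n_k}$ for each $k$. Put the remaining mass on a symmetric pair chosen to make the variance one. Take standard normal errors and a constant $\mu_1$ satisfying (M4).

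Then $E|Z|^q<\infty$ and $n_kP(|Z|>x_{n_k})\ge k/2$. By Lemma A.3(a), $P(S^*\le2t)\to0$ along $(n_k)$ for the Hadamard design. ∎

### A.8. Proof of Theorem 3.2.

The critical values of the test form a $\tau$-threshold with $e^{-\tau}=1-\alpha$. The cases $\gamma=\infty$ and $\lambda=\infty$ follow from the finite cases, since $\alpha_n(d)$ is nonincreasing in $d$.

**(i)** Condition (S) holds with $\gamma_n\to\gamma$. By (3) and the exponential moment,
$$\Lambda_n(d)\le d\,E[e^{2|Z|/b};|Z|>b]=O(b^re^{-cb/2})\to0 .$$
Lemma A.2 applies, and every matrix in $\mathcal A_n(d)$ has $|\log\rho_n|\le|\kappa_r|\gamma_n/r!$. This proves the upper bound and settles $\gamma=0$. For $\gamma>0$, use the line design with $p\ge d$ and $p\sim d$, reversing all signs if $\kappa_r<0$. By (2), $\rho_n\to\exp(|\kappa_r|\gamma/r!)$.

**(ii)** If $\lambda=0$, regular variation gives $d\ge n^{2/\nu-o(1)}$, and both terms of (5) tend to zero for small $\epsilon$. So $(d_n)$ is adequate.

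Let $0<\lambda<\infty$ and $a_*=1-\sqrt{2/\nu}$. Then $d=n^{2/\nu+o(1)}\le\sqrt n$. For fixed $a\in(0,1)$,
$$nP(|Z|>at\sqrt d)\to\lambda(a_*/a)^\nu,\qquad d\,\bar\Phi((1-a)t)=n^{2/\nu-(1-a)^2+o(1)}.\tag{8}$$
The last quantity tends to zero if $a<a_*$, and to infinity if $a>a_*$. Fix $0<a_-<a'<a_*<a_+<1$, and put $F_\pm=\{\max_i|Z_i|\le a_\pm t\sqrt d\}$. By (8), $P(F_\pm)\to\exp\{-\lambda(a_*/a_\pm)^\nu\}$.

Given $F_-$, the $Z_i$ are i.i.d. By Hölder's inequality, their mean is $O(n^{-3/4})$ and their variance is $1+O(n^{-1/2})$. Since $|\sum_iu_{ji}|\le\sqrt n$, standardizing them moves the threshold of each row by $o(1/t)$, uniformly over rows.

The standardized variable $\tilde Z$ has bounded fourth moment, so it satisfies (S) with $r=3$ and $\gamma_n\to0$. Also $|\tilde Z|\le a't\sqrt d$ for large $n$. Splitting as in (5), we find that its value of $\Lambda_n(d)$ is at most
$$nP(|\tilde Z|>\epsilon t\sqrt d)\;d\,\bar\Phi((1-a')t)+O(n^{4\epsilon}t^4/d).$$
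This tends to zero for small $\epsilon$, by (8). Lemma A.2 now gives $P(S^*\le v_n\mid F_-)\to1-\alpha$, uniformly over $\mathcal A_n(d)$. Hence, for every direction matrix in that class,
$$P(S^*\le v_n)\ge(1-\alpha)P(F_-)+o(1).$$

For the Hadamard design, Lemma A.3(b) with $r=3$ and (8) give $P(S^*\le v_n\mid Z_i=z)=o(1)$. This is uniform over balanced columns and $|z|>a_+t\sqrt d$. Only $O(N+n/N)=o(n)$ columns are not balanced, and $P(|Z|>a_+t\sqrt d)=O(1/n)$. A union bound gives $P(S^*\le v_n,F_+^c)\to0$. For this design, therefore,
$$P(S^*\le v_n)\le(1-\alpha)P(F_-)+P(F_+)-P(F_-)+o(1).$$
Let $a_\pm\to a_*$ in the two bounds.

**(iii)** Let $I(z)=\sup_s\{sz-\log Ee^{sZ}\}$. If $I(z)\ge z^2/2$ for all $z$, convex duality would give $\log Ee^{sZ}\le s^2/2$ for all $s$. So $I(z)<z^2/2$ for some $z\ne0$. Since we may reverse the signs of all rows, we can assume that $z>0$.

Choose $a>1$ with $\delta=2a^2I(z)/z^2<1$, and use the line design with primes $p\sim a^2t^2/z^2$. By Cramér's large deviation theorem, which needs no exponential moment on the real line [Dembo and Zeitouni (1998), Corollary 2.2.19], the mean of $p$ copies of $Z$ is at least $z$ with probability at least
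$$e^{-p\{I(z)+o(1)\}}=n^{-\delta+o(1)}.$$
When this happens on the line of a given row, that line contributes at least $(a-o(1))t$ to the row. The rest of the row is independent of the line and has variance $o(1)$. Thus each full block has a row above $v_n$ with probability at least $n^{-\delta+o(1)}$.

There are $n^{1-o(1)}$ independent full blocks, so $P(S^*>v_n)\to1$. The design belongs to $\mathcal A_n(c\log n)$ for any $c<2a^2/z^2$ and all large $n$. ∎
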